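# Refund What the Gate Lets Through: Every VC Class Has an Eventually Monotone Proper Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is monotone if its expected risk never increases with the sample size. Monotone PAC learners are known for every VC class, but they may output classifiers outside the class. For proper learners, previous guarantees hold only with high probability or up to an additive error. We settle the proper case over countable domains. Every class of VC dimension $d$ has a randomized proper learner with excess risk $O(\sqrt{(d+\log n)/n})$ whose learning curve is exactly nonincreasing, under every distribution, after $2^{O(d)}$ examples. Such a burn-in is unavoidable: for each $d\ge2$ there is a class whose optimal burn-in is exactly $d$. For a class of four hypotheses, no empirical risk minimizer has any finite burn-in. Our construction has a parallel in the analysis of representation shift in offline meta reinforcement learning. We isolate the shift term in a gated update and cancel it with probability mass reserved in advance. Reserving this mass requires a new compression theorem: any realizable sample of size $m$ can be encoded by $2^{O(d)}$ of its points and $2^{O(d)}\log m$ bits, with a reconstruction that belongs to the class.

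## 1 Introduction

More data is expected to help a learner. Yet the expected risk of empirical risk minimization (ERM) can rise at arbitrarily large sample sizes (Loog et al., 2019). Viering et al. (2019) therefore asked whether learning over a fixed hypothesis class can be made provably monotone.

Bousquet et al. (2022) gave a positive answer for classification by letting the learner output the complement of a hypothesis. This leaves the class whenever the class is asymmetric, as are rectangles, conjunctions and monotone rules. Methods that stay in the class replace their current hypothesis only when a candidate passes a statistical test (Viering et al., 2020; Mhammedi, 2021). They do not achieve exact monotonicity in expectation. To our knowledge, it has remained open whether a proper learner can do so while keeping a distribution-free rate.

This question has a parallel in the work of Zhang et al. (2025), from whom we take the term *shift*. They study alternating updates of a context encoder and a policy. They split the change in return into an improvement term and error terms, one of which is caused by the movement of the encoder. Earlier analyses had omitted this *task representation shift*. Charging for it explicitly tells them when the encoder may be updated.

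A loosely similar accounting applies here. The role of the representation is played by a data-dependent pool of hypotheses, and the role of the policy by the weights on that pool. A gated update splits into a term that always helps and a shift caused by false alarms (Section 4.1). Exact monotonicity requires cancelling this shift, and we do so by moving a computable amount of mass in the opposite direction. That mass must already sit on the candidate. We therefore construct pools that contain an ERM of a large sample, although their average law can be sampled from a bounded number of examples (Section 4.2).

We obtain three results.

1. Every VC class has a proper learner that is monotone after $2^{O(d)}$ examples and matches the rate of the improper learner of Bousquet et al. (Theorem 4.8).
2. A burn-in of $d$ examples can be necessary. In particular, some class of VC dimension two has no proper PAC learner that is monotone from the first example (Theorem 5.1).
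3. ERM cannot achieve the first result, whatever its tie-breaking rule (Theorem 5.2).

## 2 Related Works

**Monotone Learning.** Devroye et al. (1996) asked whether a universally consistent rule can be monotone, and Pestov (2022) constructed one. Bousquet et al. (2022) made every classification learner monotone. We borrow their use of geometrically growing blocks, gated updates and a vanishing mixture weight. Their mixture component is uniform on a hypothesis and its complement, which a proper learner cannot use in general. Mhammedi (2021) studies learners that output distributions on the class, as we do. He obtains monotonicity with high probability, and in expectation up to a fast-rate additive term. We remove the additive term for binary classification.

**Sample Compression.** Compression schemes were introduced by Littlestone and Warmuth (1986). Moran and Yehudayoff (2016) gave schemes of size $2^{O(d)}$ for all VC classes. Their reconstruction is a majority vote and is thus improper. We use their combination of the minimax theorem with sparsification. Two other ingredients have precedents. Hanneke (2012) infers labels by testing which sets remain shattered. Small non-realizable sets serve as certificates in proper learning (Hellerstein et al., 1996; Kane et al., 2019; Bousquet et al., 2020), where a bound on their size is a condition on the class. Our compression theorem needs no such condition.

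## 3 Preliminaries

### 3.1 Problem Statement

Let $X$ be countable, and let $H\subseteq\{0,1\}^X$ have VC dimension $1\le d<\infty$. For a distribution $D$ on $X\times\{0,1\}$, write
$$L(h)=\Pr[h(x)\ne y],\qquad L^*=\inf_{h\in H}L(h),\qquad \delta(f,h)=\Pr[f(x)\ne h(x)].$$
For a countably supported finite measure $A$ on $H$, put $L(A)=\sum_hA(h)L(h)$. The letter $C$ denotes absolute constants that may change from line to line.

A learner maps each finite sample to a random hypothesis. It is *proper* if this hypothesis always lies in $H$. Let $R_n$ be its expected risk after $n$ independent examples from $D$. The learner is *PAC* if $\sup_D(R_n-L^*)\to0$. It is *monotone from $N$* if
$$R_{n+1}\le R_n\qquad\text{for every $D$ and every }n\ge N.$$
We call $N$ the *burn-in*. It may not depend on $D$.

### 3.2 Improper Monotone Learning

**Theorem 3.1 (Bousquet et al., 2022).** Every classification learner with learning curve $R'_n$ can be converted into a monotone learner such that, for every $D$ and $n$, some $n'\in[n/30-1,n]$ satisfies $R_n\le R'_{n'}+O(\sqrt{\log n/n})$.

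Applied to ERM, this gives excess risk $O(\sqrt{(d+\log n)/n})$ with a learner that is improper in general. We use this theorem only as a benchmark.

## 4 Methods

All proofs are in Appendix A.2.

### 4.1 A Shift Perspective Towards Gated Updates

**Definition 4.1 (Gate).** Fix an incumbent $f$, a candidate $h$ and a level $\Lambda\ge0$. Among $s$ fresh examples, suppose that $f$ and $h$ disagree on $\nu$, and that $h$ is correct on $\beta$ of these. Define
$$G=\Big\{\beta>\tfrac\nu2+\sqrt{\nu\Lambda/2}\Big\},\qquad p=\Pr\Big[\mathrm{Bin}(\nu,\tfrac12)>\tfrac\nu2+\sqrt{\nu\Lambda/2}\ \Big|\ \nu\Big].$$
The *winner* $w$ is $h$ if $G$ occurs and $f$ otherwise.

The number $p$ is the conditional probability that the gate opens when the two risks are equal. The learner can compute it.

**Theorem 4.2 (Performance difference of a gated update).** We have $p\le e^{-\Lambda}$ and
$$\mathbb EL(w)-L(f)=\underbrace{\mathbb E[\mathbf 1_G-p]\,(L(h)-L(f))}_{\text{always}\ \le\,0}+\underbrace{\mathbb E[p]\,(L(h)-L(f))}_{\text{shift}}.\tag{1}$$
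Moreover,
$$\mathbb EL(w)\le L(h)+2\sqrt{\delta(f,h)(1+\Lambda)/s}.\tag{2}$$

As the two risks approach each other, the first term of (1) is quadratic in their difference, while the shift is linear. A stricter gate makes the shift smaller, but it still dominates when the candidate is slightly worse.

### 4.2 Monotonic Improvement Concerning The Shift

We regard the learner's output as a measure on $H$. A *parcel* is a designated portion of its mass located at one hypothesis.

**Definition 4.3 (Refunded duel).** Take a parcel of mass $u\ge0$ at $f$ and a separate parcel of mass $v>0$ at $h$. Run the gate with $\Lambda=\ln(1+u/v)$. Move the first parcel to the winner. Whatever the outcome, also move mass $up$ from the second parcel to $f$.

The refund is available because $up\le uv/(u+v)\le v$. The risk of the measure changes by $u(\mathbf 1_G-p)(L(h)-L(f))$, so Theorem 4.2 gives the following.

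**Corollary 4.4 (Monotonic improvement of a refunded duel).** Conditionally on everything that precedes its fresh examples, a refunded duel does not increase the expected risk of the measure.

It remains to supply the second parcel. Moving mass to a newly trained candidate would itself be an uncontrolled shift. We need a pool that contains the candidate and whose expected risk the learner has been incurring from the start.

**Definition 4.5 (Proper encoder).** A proper encoder of width $K\ge2$ assigns to each $m\ge K$ and each $Y\in X^K$ a nonempty list $\Gamma_m(Y)\subseteq H$ of at most $m^{2K}$ hypotheses, with the following property. For all $x_1,\dots,x_m\in X$ and $h\in H$, there are distinct indices $i_1,\dots,i_K$ such that some member of $\Gamma_m(x_{i_1},\dots,x_{i_K})$ agrees with $h$ on $x_1,\dots,x_m$.

The width does not depend on $m$. Any $K$ distinct positions of an i.i.d. sample have the same joint law. Hence $K$ examples suffice to simulate, in expectation, the pool that will later be built from $m$ examples.

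**Theorem 4.6 (Proper compression).** Every class of VC dimension $d$ on a countable domain has a proper encoder of width $K=O(d^54^d)$.

### 4.3 The Learning Algorithm

Fix a proper encoder of width $K$. We consider two settings of a depth parameter $J$:

- the *short* setting has $J=0$ and $N_0=K$;
- the *chained* setting has $J=\lceil2\log_2K\rceil$ and $N_0=d2^J$.

For $t\ge1$, let
$$m_t=2^tN_0,\qquad \rho_0=1,\qquad \rho_t=1/m_t,\qquad a_t=\rho_{t-1}-\rho_t\ge1/m_t.$$
The mass $a_t$ is reserved for stage $t$, and $\sum_ta_t=1$. For every pattern of $H$ on every finite subset of $X$, fix a representative in $H$.

**Pools.** Stage $t$ begins with two fresh blocks of $m=m_t$ examples each.

- For $1\le j\le J$, let $P_{t,j}$ be uniform on the representatives of the patterns of $H$ on the first $d2^j$ instances of the second block.
- Let $P_{t,J+1}$ be the law of a uniform member of $\Gamma_m(Y)$, where $Y$ lists the instances at a uniformly random $K$-tuple of distinct positions in the first block.

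The pool is the random probability measure
$$P_t=\sum_{j=1}^J2^{-j}P_{t,j}+2^{-J}P_{t,J+1}.$$

**Algorithm 1 (Stage $t$).** The input is a measure $A_{t-1}$ of mass $1-\rho_{t-1}$, with $A_0=0$.

1. Draw $g_0$ from the normalization of $A_{t-1}$, or arbitrarily if $t=1$. Replace $A_{t-1}$ by one parcel of mass $v_0=1-\rho_{t-1}$ at $g_0$.
2. Add $a_tP_t$ to the measure.
3. Choose an ERM $h$ of the first block in the support of $P_{t,J+1}$. From this component of the pool, designate a parcel of mass $v_{J+1}=a_t2^{-J}m^{-3K}$ at $h$. Put $c_{J+1}=h$.
4. For $1\le j\le J$, let $g_j$ be the representative in $P_{t,j}$ of the pattern of $h$. From that component, designate a parcel of mass $v_j=a_t2^{-j}(e2^j)^{-d}$ at $g_j$.
5. For $j=J,\dots,0$, run a refunded duel with parcel $j$ as incumbent and parcel $j+1$, now at $c_{j+1}$, as candidate. Use $s_j$ fresh examples, where $s_J=m$ and $s_j=\lceil m/(j+1)^2\rceil$ for $j<J$. Call the winner $c_j$.
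6. Return the resulting measure $A_t$.

Stage $t$ uses at most $6m_t$ examples.

**Output.** Given $n\ge N_0$ examples, let $T\ge0$ be maximal with $6\sum_{t\le T}m_t\le n$, and run $T$ stages. With probability $1-\rho_T$, draw from the normalization of $A_T$. With probability $a_t$, for each $t>T$, *simulate pool $t$*. To do so, choose a component with the weights of $P_t$. For component $j\le J$, output the representative of a uniform pattern on the first $d2^j$ instances of the sample. For component $J+1$, output a uniform member of $\Gamma_{m_t}(x_1,\dots,x_K)$.

**Theorem 4.7 (Guarantee on the training process).** In both settings, this learner is proper and monotone from $N_0$. For every $D$,
$$R_n-L^*\le\begin{cases}C\sqrt{(d+K\log n)/n}&\text{in the short setting, for }n\ge N_0,\\[2pt] C\sqrt{(d+\log n)/n}&\text{in the chained setting, for }n\ge36N_0.\end{cases}$$

Now take the encoder of Theorem 4.6 in the chained setting, and use plain ERM when $n<36N_0$. This gives our main result.

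**Theorem 4.8 (Monotone proper PAC learning).** Every class of VC dimension $d$ on a countable domain has a proper learner that is monotone from $N=2^{O(d)}$ and satisfies
$$R_n-L^*\le C\sqrt{\frac{d+\log n}{n}}\qquad\text{for every $D$ and every }n\ge1.$$

## 5 Discussion

### 5.1 Can The Burn-In Be Removed?

It cannot. Let $H_d$ consist of the indicator functions, on $X=\mathbb Q^2$, of the graphs of rational polynomials of degree less than $d$. By interpolation, its VC dimension is $d$.

**Theorem 5.1 (Exact burn-in).** For $d\ge2$, the class $H_d$ has a proper PAC learner that is monotone from $d$, and none that is monotone from $d-1$.

In particular, non-vertical lines in the rational plane have no proper PAC learner that is monotone from the first example. Together with Theorem 3.1, this separates proper from improper monotone learning.

### 5.2 Can The Learner Be An Empirical Risk Minimizer?

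This fails even for a tiny class and an arbitrarily long burn-in.

**Theorem 5.2 (No eventually monotone ERM).** Let $X=\{0,1,2,3\}$, and let $H$ consist of the indicators of $\emptyset,\{1\},\{2\},\{3\}$. No ERM for $H$, with any randomized tie-breaking rule, is monotone from any finite $N$.

## 6 Conclusion & Limitation

Cancelling the shift in a gated update makes proper PAC learning exactly monotone after a burn-in that depends only on the VC dimension. In general, neither the burn-in nor the departure from ERM can be avoided.

The worst-case burn-in lies between $d$ and $2^{O(d)}$, and we do not determine its order. Any narrower proper encoder would improve the upper bound through Theorem 4.7. Our learner is randomized, is not claimed to be efficient, and retains the additive $\log n$ of Theorem 3.1. Countability avoids measurability questions and is also used in the first step of the proof of Theorem 4.6. We make no claim for arbitrary uncountable domains.

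## References

- P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *COLT*, 2022.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR*, 2012.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? *JACM*, 1996.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
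- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- M. Loog, T. Viering, A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
- Z. Mhammedi. Risk-monotonicity in statistical learning. *NeurIPS*, 2021.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.
- V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 2022.
- N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
- T. Viering, A. Mey, M. Loog. Open problem: monotonicity of learning. *COLT*, 2019.
- T. Viering, A. Mey, M. Loog. Making learners (more) monotone. *IDA*, 2020.
- H. Zhang, B. Zheng, T. Ji, J. Liu, A. Guo, J. Zhao, L. Li. Scrutinize what we ignore: reining in task representation shift of context-based offline meta reinforcement learning. *ICLR*, 2025. arXiv:2405.12001.

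## A Appendix

### A.1 Useful Lemmas

**Lemma A.1 (Standard VC facts).** Consider a set system of VC dimension at most $v\ge1$ on a countable set, and any distribution on that set.

(a) The system has at most $(s+1)^v$ traces on $s$ points, and at most $(es/v)^v$ if $s\ge v$ (Sauer, 1972).

(b) The dual system has VC dimension less than $2^{v+1}$ (Assouad, 1983).

(c) For $s$ independent points, the expected largest difference between the empirical and true mass of a set is at most $C\sqrt{v/s}$ (Talagrand, 1994). Hence for every $s\ge Cv/\epsilon^2$, some sequence of $s$ points approximates all masses within $\epsilon$.

(d) Some set of at most $C(v/\epsilon)\log(2/\epsilon)$ points of the support meets every set of mass at least $\epsilon$. The expected largest mass of a set missed by $s\ge v$ independent points is at most $C(v/s)\log(2s/v)$ (Haussler and Welzl, 1987; Blumer et al., 1989).

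We call a labeled point $z=(x,y)$ a *constraint*, and write $\bar z=(x,1-y)$. A hypothesis *violates* $z$ if $h(x)\ne y$, and *satisfies* it otherwise. A set of constraints is *realizable* if some $h\in H$ satisfies all of them. The sets of constraints violated by members of $H$ form a system of VC dimension at most $d$.

**Lemma A.2 (Certificate or list).** For $m\ge2$, there is an integer $q\le C2^dm^2$ such that every finite set $U$ of constraints has at least one of the following:

- a *certificate*, meaning a non-realizable subset of size at most $q$;
- a *list* of at most $q$ members of $H$ such that every subset of $U$ of size at most $m$ is satisfied by one of them.

*Proof.* Assume that $U$ is nonempty and has no certificate. Put $\epsilon=1/(4m)$. For any distribution on $U$, Lemma A.1(d) gives at most $q$ constraints that meet every violation set of mass at least $\epsilon$. Some hypothesis satisfies them all, so it violates mass less than $\epsilon$.

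There are finitely many patterns on $U$. By the minimax theorem, some finitely supported distribution on $H$ violates each $z\in U$ with probability at most $\epsilon$. Apply Lemma A.1(b,c) to the sets $\{h:h(x)=1\}$. We obtain a sequence of at most $q$ hypotheses such that each $z\in U$ is violated by at most a $2\epsilon$ fraction of them.

Given at most $m$ constraints of $U$, a uniform member of this sequence violates at most $2\epsilon m<1$ of them on average. Some member therefore violates none. ∎

### A.2 Missing Proofs

#### Proof of Theorem 4.2

If $\nu=0$, then $p=0$. Otherwise, Hoeffding's inequality gives $p\le e^{-\Lambda}$. Identity (1) follows from $L(w)-L(f)=\mathbf 1_G(L(h)-L(f))$.

Write $\delta=\delta(f,h)$ and $\Delta=L(f)-L(h)$. The remaining claims are trivial if $\delta=0$. Otherwise, let $\theta$ be the probability that $h$ is correct given a disagreement. Then $\Delta=\delta(2\theta-1)$, and $\beta\sim\mathrm{Bin}(\nu,\theta)$ given $\nu$. Binomial upper tails are nondecreasing in $\theta$, so
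$$(\Pr[G\mid\nu]-p)\,\Delta\ge0.$$
Thus the first term of (1) is nonpositive.

The estimate $\hat\Delta=(2\beta-\nu)/s$ has mean $\Delta$ and variance at most $\delta/s$. Outside $G$, it is at most $\sqrt{2\nu\Lambda}/s$. Therefore
$$L(w)-L(h)=\Delta\mathbf 1_{G^c}\le|\Delta-\hat\Delta|+\sqrt{2\nu\Lambda}/s.$$
Since $\mathbb E\nu=\delta s$, the expectation is at most $(1+\sqrt{2\Lambda})\sqrt{\delta/s}$. This implies (2). ∎

#### Proof of Theorem 4.6

Fix a set $S$ of at most $m$ instances and a target $h^*\in H$. Let $F=\{(x,h^*(x)):x\in S\}$. We describe a message, consisting of points of $S$ and bounded integers, from which a decoder finds a member of $H$ that satisfies $F$.

**Step 1: reduction to a finite domain.** Fix an enumeration of $X$. The message begins with the last point of $S$ in this enumeration. From now on, restrict $H$ and all constraints to the finite initial segment ending at that point. At the end, the decoder replaces its answer by a fixed extension in $H$.

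For every initial segment and every set $U$ of constraints on it, fix in advance a list as in Lemma A.2 if one exists. Otherwise, fix an ordered certificate.

**Step 2: the invariant.** The message proceeds in rounds $t=d,d-1,\dots,1$. At the start of round $t$, the decoder knows a class $V\subseteq H$ such that
$$h^*\in V,\qquad V\text{ shatters no }(t+1)\text{-subset of }S.\tag{3}$$
Initially $V=H$. If we reach $t=0$, every member of $V$ agrees with $h^*$ on $S$, and the decoder outputs one. We show that each round either finishes early or establishes (3) for $t-1$.

Write $V_z$ for the members of $V$ that satisfy $z$. A *cube* is a pair $(O,W)$, where $O\subseteq S$ has size $t$ and $W\subseteq V$ consists of $2^t$ hypotheses that shatter $O$. A constraint $z$ *kills* this cube if $W\not\subseteq V_z$. It suffices to transmit constraints that $h^*$ satisfies and that together kill every cube. If there are no cubes, nothing is needed.

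We use two set systems.

*The first system* lives on cubes and has one set for each constraint, namely the cubes it kills. Any $s$ cubes involve at most $s2^d$ hypotheses. By Lemma A.1(a,b), the system has at most $2(s2^d+1)^{2^{d+1}}$ traces on these cubes. Its VC dimension is thus $O(d2^d)$. Fix $\ell=O(d2^d)$ so that every distribution on cubes has a $1/8$-approximation of length $\ell$.

*The second system* lives on constraints and has one set for each cube, namely the constraints that kill it. Each set is a union of at most $2^d$ violation sets. There are at most $(s+1)^{d2^d}$ traces on $s$ constraints, so the VC dimension is $O(d^22^d)$. Fix $r=O(d^22^d)$ so that Lemma A.1(d), with $\epsilon=1/8$, needs at most $r$ points.

**Step 3: constraints with short descriptions.** For a sequence $Y=(O_1,\dots,O_\ell)$ of $t$-subsets of $S$, define
$$U(Y)=\{z:\ V_{\bar z}\text{ shatters }O_i\text{ for at most }\ell/4\text{ indices }i\}.$$
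Here $z$ ranges over all constraints on the finite domain. The decoder can compute $U(Y)$ from $Y$. Call $Y$ *safe* if $F\subseteq U(Y)$.

Suppose that $U(Y)$ has a list for some safe $Y$. A member of that list satisfies $F$. We send $Y$ and the index of this member, and finish.

Otherwise, $U(Y)$ has its fixed certificate for every safe $Y$. The certificate is non-realizable, so $h^*$ violates one of its members, say $z_Y$. Then $h^*$ satisfies $\bar z_Y$. The decoder can recover $\bar z_Y$ from $Y$ and an index at most $q$, even if its instance lies outside $S$. Put
$$\mathcal C=F\cup\{\bar z_Y:Y\text{ is safe}\}.$$
The target satisfies every constraint in $\mathcal C$.

**Step 4: for every distribution $\lambda$ on cubes, some member of $\mathcal C$ kills mass at least $1/8$.** Suppose that no member of $F$ does. Take a $1/8$-approximation $(O_i,W_i)_{i\le\ell}$ of $\lambda$ for the first system, and let $Y=(O_i)_{i\le\ell}$.

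We first show that $Y$ is safe. Let $z=(x,y)\in F$. It kills at most $\ell/4$ of the selected cubes. If it does not kill $(O_i,W_i)$, then $V_z$ shatters $O_i$, which also implies $x\notin O_i$. If $V_{\bar z}$ shattered $O_i$ as well, then $V$ would shatter $O_i\cup\{x\}\subseteq S$, contradicting (3). Hence $z\in U(Y)$.

So $z_Y$ is defined and belongs to $U(Y)$. If $\bar z_Y$ does not kill $(O_i,W_i)$, then $V_{\bar z_Y}$ shatters $O_i$. By the definition of $U(Y)$, this happens for at most $\ell/4$ indices. Thus $\bar z_Y$ kills $\lambda$-mass at least $3/4-1/8$, which proves the claim.

**Step 5: completing the round.** By Step 4 and the minimax theorem, some distribution on $\mathcal C$ kills each cube with probability at least $1/8$. Lemma A.1(d), applied to the second system, gives at most $r$ members of $\mathcal C$ that kill all cubes.

We transmit them. The decoder recovers all of them using the current $V$, and then restricts $V$ to the hypotheses that satisfy them. The new class contains $h^*$ and contains no cube. This is (3) for $t-1$.

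**Step 6: counting messages.** There are at most $dr$ transmitted constraints and at most one final list member. Each uses at most $\ell d$ points of $S$ and an integer in $\{1,\dots,q+2\}$. The two extra values indicate a member of $F$ and its label. One more integer, with $d+1$ possible values, records when the procedure stops.

After padding, a message has
$$K=1+(dr+1)\ell d=O(d^54^d)$$
points and one of at most $(d+1)(q+2)^{dr+1}$ integer strings. Take the constant in $\ell$ large enough that $\ell\ge4$ and that $m\ge K$ implies $q+2\le m^4$. The number of strings is then at most $m^{1+4(dr+1)}\le m^K$.

The message may repeat points. Since $m\ge K$, we can choose $K$ distinct sample positions that include all points used, and specify the message's points by one of $K^K\le m^K$ maps into these positions.

Define $\Gamma_m(Y)$, for $Y\in X^K$, as the set of decoder outputs over all such maps and integer strings. Invalid messages return a fixed member of $H$. This list has at most $m^{2K}$ members and satisfies Definition 4.5. ∎

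#### Proof of Theorem 4.7

**The algorithm is well defined.** Apply Definition 4.5 to any ERM of the first block. It gives a hypothesis $h$ in the support of $P_{t,J+1}$ with the same predictions on that block, so $h$ is also an ERM. There are at most $m^K$ tuples of positions, and each list has size at most $m^{2K}$. Hence $P_{t,J+1}(h)\ge m^{-3K}$.

By Lemma A.1(a), $P_{t,j}(g_j)\ge(e2^j)^{-d}$. So all parcels exist. They come from different components and are therefore separate, even when some hypotheses coincide.

Duel $j$ leaves parcel $j$ intact at $c_j$, ready for duel $j-1$. All duels preserve nonnegativity and total mass. Thus $A_t$ is a measure on $H$ of mass $1-\rho_t$, and the learner is proper.

**Monotonicity.** Let $\pi_t=\mathbb EL(P_t)$. The simulation of pool $t$ uses at most $N_0$ examples and has expected risk exactly $\pi_t$. For components $j\le J$, it applies the same construction to an identically distributed sample. For component $J+1$, every tuple of distinct positions has the same law as $(x_1,\dots,x_K)$.

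The mixture weights in the output are deterministic. Therefore, when $T$ stages are complete,
$$R_n=\mathbb EL(A_T)+\sum_{t>T}a_t\pi_t.\tag{4}$$
This uses only linearity of expectation, so the simulations may reuse examples.

Step 1 of the algorithm preserves expected risk. Step 2 adds $a_t\pi_t$. Steps 3 and 4 do not change the measure. Each duel in Step 5 uses examples independent of its two hypotheses, so Corollary 4.4 applies. Consequently,
$$\mathbb EL(A_t)\le\mathbb EL(A_{t-1})+a_t\pi_t.$$
The right side of (4) is thus nonincreasing in $T$. Since $T$ is nondecreasing in $n$, the learner is monotone from $N_0$.

**Risk within a stage.** Lemma A.1(c) gives $\mathbb EL(h)\le L^*+C\sqrt{d/m}$. Let $\Lambda_j=\ln(1+v_j/v_{j+1})$, which is deterministic. Applying (2) to each duel and using Jensen's inequality,
$$\mathbb EL(c_0)-\mathbb EL(h)\le2\sum_{j=0}^J\sqrt{\frac{(1+\Lambda_j)\,\mathbb E\delta(g_j,c_{j+1})}{s_j}}.\tag{5}$$

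In the short setting, there is one term, with $v_0/v_1\le m^{3K+1}$ and $s_0=m$. It is at most $C\sqrt{K\log m/m}$.

In the chained setting, $g_j$ agrees with $h$ on $d2^j$ instances that are independent of $h$. Lemma A.1(d) gives $\mathbb E\delta(g_j,h)\le Cj2^{-j}$ for $1\le j\le J$. Since $c_{j+1}\in\{g_{j+1},\dots,g_J,h\}$, the triangle inequality yields
$$\mathbb E\delta(g_j,c_{j+1})\le\sum_{i=j}^J\mathbb E\delta(g_i,h)\le Cj2^{-j}.$$
We bound the terms of (5) in three groups.

- For $j=0$, we have $v_0/v_1\le2m(2e)^d$ and $s_0=m$. The term is at most $C\sqrt{(d+\log m)/m}$.
- For $1\le j<J$, we have $v_j/v_{j+1}=2^{d+1}$. These terms sum to at most $C\sqrt{d/m}\sum_{j\ge1}(j+1)\sqrt{j2^{-j}}\le C\sqrt{d/m}$.
- For $j=J$, we have $v_J/v_{J+1}\le m^{3K}$ and $s_J=m$. Since $J2^{-J}K\le C$, the term is at most $C\sqrt{\log m/m}$.

Hence $\mathbb EL(c_0)-L^*\le C\sqrt{(d+\log m)/m}$.

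**Risk of the output.** If $n\ge36N_0$, then $T\ge2$ and $m_T\le n<24m_T$. The parcel at the last stage's winner $c_0$ has mass $1-\rho_{T-1}=1-2/m_T$. Therefore
$$R_n-L^*\le\mathbb EL(c_0)-L^*+2/m_T,$$
which gives both bounds. In the short setting, the bound for $K\le n<36K$ holds trivially after enlarging $C$. ∎

#### Proof of Theorem 5.1

**Upper bound.** By Theorem 4.7 in the short setting, it suffices to give a proper encoder of width $d$.

Given $d$ points, consider each subset $I$ with distinct first coordinates. Let $g_I$ be its interpolating polynomial of degree less than $|I|$, with $g_\emptyset=0$. If $|I|=d$, list $g_I$. Otherwise, list the $m+1$ polynomials
$$g_I(\xi)+c\prod_{(a,b)\in I}(\xi-a),\qquad c=0,\dots,m.$$
The list has size at most $2^d(m+1)\le m^{2d}$.

If the target labels at least $d$ distinct sample points positively, any $d$ of them determine it. Otherwise, let $I$ be the set of all positive points. Each negative point lies on at most one of the $m+1$ displayed graphs, so one graph avoids them all.

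**Lower bound.** Let $M$ and $Q$ be positive integers. Consider the $Q^d$ polynomials $g$ whose $d$ coefficients lie in $\{1,\dots,Q\}$. Under $D_{g,\theta}$, the instance is uniform on $\{(i,g(i)):1\le i\le M\}$, and the label is an independent Bernoulli$(\theta)$ variable. Let $\varphi_g(h)$ be the fraction of these instances that $h$ labels positively. Then
$$L(h)=\theta+(1-2\theta)\varphi_g(h).$$

Fix a proper PAC learner. The distribution $D_{g,1}$ is realizable. Hence there is $n\ge d$, independent of $g$, $M$ and $Q$, at which the output satisfies $\mathbb E\varphi_g\ge1/2$ under $D_{g,1}$.

Under $D_{g,1/4}$, all $n$ labels equal one with probability $4^{-n}$. Conditionally on this event, the sample has the law $D_{g,1}^n$. So for every $g$,
$$\mathbb E\varphi_g\ge4^{-n}/2\quad\text{at sample size $n$ under }D_{g,1/4}.\tag{6}$$

Now consider sample size $d-1$. Across all $g$, at most $(2dQM^d)^{d-1}$ samples can occur, because $1\le g(i)\le dQM^{d-1}$. For each sample, the learner's output probabilities sum to one. Hence
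$$\sum_g\Pr_{D_{g,1/4}}[\text{the output is the graph of }g]\le(2dQM^d)^{d-1}.$$
For some $g$, this probability is at most $(2dM^d)^{d-1}/Q$. Every other member of $H_d$ has $\varphi_g\le(d-1)/M$.

Choose $M$ and then $Q$ so large that
$$\frac{d-1}{M}+\frac{(2dM^d)^{d-1}}{Q}<\frac{4^{-n}}2.$$
For the resulting $g$, comparison with (6) gives $R_n>R_{d-1}$ under $D_{g,1/4}$. The learner is not monotone from $d-1$. ∎

#### Proof of Theorem 5.2

Fix an ERM and $N\ge1$. On the sample consisting of $N$ copies of $(0,0)$, some singleton $\{i\}$ is output with probability at most $1/3$.

Put $\alpha=1/(20N)$. Under $D_\epsilon$, the example is $(0,0)$ with probability $1-\alpha$. Otherwise, its instance is $i$ and its label is Bernoulli$(1/2-\epsilon)$. Let $q_n(\epsilon)$ be the probability of outputting $\{i\}$ after $n$ examples. Then
$$R_n=\alpha(1/2-\epsilon)+2\alpha\epsilon\,q_n(\epsilon),\qquad q_N(\epsilon)\le\tfrac13+N\alpha<0.4.$$

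Every ERM must output $\{i\}$ when the labels at $i$ contain more ones than zeros. Under $D_0$, the probability of this event tends to $1/2$. Fix $n>N$ at which it exceeds $0.45$. This probability is continuous in $\epsilon$, so $q_n(\epsilon)>0.4$ for some $\epsilon>0$. Under that distribution, $R_n>R_N$. ∎
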